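# Contingent Priorities under Random Tie-Breaking: A Sharp Computational Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** School districts would like each of two siblings to gain priority at the school that admits the other. Stable matchings with such contingent priorities may not exist, and deciding existence is NP-complete. We determine when the tie-breaking lottery makes an approximate version tractable, in the model of Rios et al. (2024) with absolute priorities, one initial priority group, family-level lotteries, and at most two applicants per family. The answer depends on the *load*, the largest weighted number of sibling applications per seat in any class. For a single lottery and load at most 1/2, we give a polynomial-time mechanism that works for all preferences, changes no capacity, and is always stable under soft priorities. If each of the $m$ classes has at least a large constant times $\varepsilon^{-2}\log m$ seats, then with high probability the students denied a place with their sibling number at most an $\varepsilon$ fraction of the seats in every class. The constant 1/2 is sharp. For every larger load there is an $\varepsilon>0$ for which this task is PPAD-hard on a random lottery, although solutions exist with high probability. With an independent lottery at each school, as in Chile, the same hardness holds at every positive load.

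## 1. Introduction

The deferred acceptance algorithm of Gale and Shapley (1962) needs each school's priority order before it starts. Sibling priority is often unavailable in advance. When two children of a family apply in the same year, the priority of each depends on where the other is placed.

Chile breaks this circularity by processing levels from oldest to youngest (Correa et al. 2022). A younger child can then follow an older one, but not the reverse. Rios, Bobbio, Carvalho and Torrico (2024) define *contingent priorities* that operate in both directions, and their simulations show that the *absolute* version keeps many more siblings together. They also prove that a stable matching may fail to exist and that deciding existence is NP-complete. Their remedy is a *soft* version, in which the clearinghouse may disregard some priorities, solved by integer programming. It comes with no polynomial bound on the running time and no bound on the number of priorities disregarded.

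Those negative results treat the lottery as part of a worst-case input. In practice the district chooses a tie-breaking rule and the lottery is random. We therefore ask whether an efficient mechanism can honor almost all sibling priorities, in both directions and for arbitrary preferences, with high probability over the lottery.

### 1.1. Contributions

We consider absolute priorities, one initial priority group, family-level lotteries, and families of size at most two. A *class* is one level of one school. A matching is *$\varepsilon$-stable* if it is stable under soft priorities and each class with $q$ seats turns away at most $\varepsilon q$ students whose sibling is at the school. The *load* counts, per seat and with multiplicities, the applications that sibling priority can affect.

**Mechanism.** Under a single lottery and load at most 1/2, we find an $\varepsilon$-stable matching in polynomial time with high probability, provided that classes have logarithmic size or more (Theorem 1). Preferences and the numbers of schools and levels are arbitrary. The mechanism forecasts cutoffs, reserves seats for students who are safely expected to follow a sibling, and then runs serial dictatorship. The forecast is the fixed point of a contraction.

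**Threshold.** For every load above 1/2 and a small enough constant $\varepsilon$, the same task is PPAD-hard (Theorem 2). This holds for a uniformly random lottery, with two levels, lists of length two, and large classes.

**Tie-breaking.** With an independent lottery at each school, the threshold falls from 1/2 to zero (Theorem 2). The tie-breaking rule thus decides whether two-way sibling priority can be implemented efficiently.

**Incentives.** In large classes, our mechanism is approximately strategy-proof for students without siblings and for siblings who agree on the order of their common schools (Proposition 1). We show by example that some restriction of this kind is needed.

### 1.2. Organization

Section 2 reviews related work and Section 3 sets up the model. Section 4 states the results, Section 5 describes the mechanism, and Section 6 concludes. The proofs are in the appendices.

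## 2. Literature

**Matching with families.** The closest work is Rios et al. (2024), whose stability notions we use. Dur et al. (2022) require siblings to be placed together and propose a different solution concept. Faenza et al. (2025) and Csáji and Sun (2026) seek, among ordinary stable matchings, one that keeps the most siblings together. Aziz et al. (2026) study fairness and non-wastefulness with siblings and initial enrollments.

**Matching with couples.** Kojima et al. (2013) and Ashlagi et al. (2014) give efficient algorithms for markets with random preferences and a vanishing share of couples. We allow arbitrary preferences and a constant share of siblings, at the price of a few denied priorities. Che et al. (2019) obtain existence in large markets through fixed points, and Nguyen and Vohra (2018) obtain it by changing capacities. Csáji (2026) shows that the latter matchings are PPAD-hard to find. Like ours, his reduction starts from the Pure-Circuit problem of Deligkas et al. (2022). It chooses the priority orders, whereas ours must work with random ones.

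**Lotteries and cutoffs.** Single and multiple tie-breaking are usually compared through rank distributions (Ashlagi et al. 2019, Ashlagi and Nikzad 2020). We know of no earlier computational separation between them. We use cutoffs as in Azevedo and Leshno (2016), and the eating algorithm of Bogomolnaia and Moulin (2001). Its relation to random serial dictatorship is due to Che and Kojima (2010), and Vijaykumar (2021) proves concentration of cutoffs for arbitrary preferences. Lemma 1 applies the classical principle that monotone homogeneous maps are nonexpansive on a logarithmic scale (Crandall and Tartar 1980).

## 3. Model

**Students and classes.** There are $n$ students, partitioned into families of size one or two, and each student belongs to a level. There are $m$ classes, and class $k$ has $q_k\ge1$ seats. Student $s$ has a strict list $\succ_s$ of acceptable schools, all of which offer her level. We write $sc$ for the class to which she applies at school $c$. A matching $\mu$ assigns each student to a listed school or leaves her unassigned, within capacities. Student $s$ *demands* $c$ if $c\succeq_s\mu(s)$.

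**Lotteries.** Each family has a uniform number in $[0,1]$ at each school, independently of other families, and lower numbers are better. Under *single tie-breaking* (STB-F), a family has the same number at every school. Under *multiple tie-breaking* (MTB-F), its numbers are independent. Ties between siblings are broken in a fixed way.

**Contingent priorities.** Student $s$ is a *provider* at $c$ if three conditions hold: $\mu(s)=c$; her sibling demands $c$; and fewer than $q_{sc}$ students of her level demand $c$ and precede her in its lottery.

Let $Z$ be a set of pairs $(f,c)$ such that family $f$ has a provider at $c$. A member of $f$ is *prioritized* at $c$ if $(f,c)\in Z$ and her sibling is assigned to $c$. Each school ranks prioritized students first and otherwise follows the lottery.

**Stability.** The matching is *stable with respect to $Z$* if, whenever $c\succ_s\mu(s)$, class $sc$ is full of students ranked above $s$. It is *hard stable* if this holds when $Z$ contains every pair with a provider, and *soft stable* if it holds for some $Z$. These are the hard and soft absolute priorities of Rios et al. (2024). Their partial priorities coincide with ordinary stability under family-level lotteries, so we do not treat them.

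Soft stability alone promises families nothing, since $Z$ may be empty. We therefore count the students it fails.

**Definition 1 ($\varepsilon$-stability).** Student $s$ is *denied* at class $sc$ if her sibling is assigned to $c$ and $c\succ_s\mu(s)$. A matching is *$\varepsilon$-stable* if it is soft stable and at most $\varepsilon q_k$ students are denied at each class $k$.

**Definition 2 (Load).** A school is *joint* for a family if both siblings list it. The *weight* $w(s,c)$ of an application is the number of joint schools that appear at or above $c$ on some list of the family that contains $c$. Put $\lambda_k=\sum_{sc=k}w(s,c)$, summing over the applications to class $k$. The *load* of the market is $\max_k\lambda_k/q_k$.

For example, siblings with lists $(A,B,C)$ and $(B,D)$ have weights $(0,1,1)$ and $(1,1)$. Students without siblings have weight zero, so the load does not limit how oversubscribed a class is.

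When the load is below one, $0$-stability is the same as hard stability. If nobody is denied, enlarging $Z$ creates no envy. Conversely, suppose $s$ is denied in a hard stable matching. Her sibling is admitted without being prioritized and is therefore a provider. Then $s$ is prioritized, so her class is full of prioritized students, which requires $\lambda_{sc}\ge q_{sc}$.

## 4. Properties

### 4.1. Tractability

**Theorem 1.** *There is an absolute constant $C$ with the following property. Consider any market of load at most $1/2$ under STB-F and any rational $\varepsilon\in(0,1]$, and put*
$$\delta=3\sum_k\exp(-\varepsilon^2q_k/C).$$
*The mechanism of Section 5 runs in time polynomial in the input size and $1/\varepsilon$, and its output satisfies the following.*

1. *It is soft stable for every lottery draw.*
2. *It is $\varepsilon$-stable with probability at least $1-\delta$.*
3. *A family with $j$ joint schools has a denied member with probability at most $2\varepsilon j+\delta$.*

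If every class has at least $q\gg\log m$ seats, we may thus take $\varepsilon$ of order $\sqrt{\log(mq)/q}$, with $\delta\le1/q$.

### 4.2. Complexity

**Theorem 2.** *Fix either STB-F and $\alpha>1/2$, or MTB-F and $\alpha>0$. There are a constant $\varepsilon>0$ and a polynomial-time map from instances of the PPAD-complete problem Pure-Circuit to markets with load at most $\alpha$, two levels, lists of length at most two, and at least $\sqrt n$ seats per class, such that the following hold with probability $1-e^{-\Omega(\sqrt n)}$ over the lottery.*

1. *An $\varepsilon$-stable matching exists.*
2. *Every $\varepsilon$-stable matching can be decoded in polynomial time into a solution of the instance.*

Solutions of Pure-Circuit can be checked efficiently. Hence an efficient mechanism that succeeds on these markets with even inverse-polynomial probability would solve PPAD in randomized polynomial time.

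Call a load $\alpha$ *tractable* if, for every fixed $\varepsilon>0$, some polynomial-time mechanism finds an $\varepsilon$-stable matching with probability at least $1/2$ in every market of load at most $\alpha$ whose classes have at least $C_\varepsilon\log(2m)$ seats, where $C_\varepsilon$ is a constant. At load zero there are no joint schools and deferred acceptance suffices.

**Corollary 1.** *Unless PPAD can be solved in randomized polynomial time, the tractable loads are exactly $[0,1/2]$ under STB-F and exactly $\{0\}$ under MTB-F.*

For intuition, suppose that students following a sibling take a fraction $\alpha$ of a class. A one percent change in their number changes the seats left to everyone else by $\alpha/(1-\alpha)$ percent. Serial dictatorship never magnifies a relative change, so disturbances die out when $\alpha<1/2$. When $\alpha>1/2$, they can be amplified and used to compute. Under MTB-F, a rejected student draws a fresh number at her next school. A small relative change in a large class can then become a large one in a small class, with no siblings involved.

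### 4.3. Incentives

**Proposition 1.** *In the setting of Theorem 1, let $s$ be a student who has no sibling, or who orders her $j$ joint schools as her sibling does. Take $j=0$ in the first case. For every $i$, no misreport by $s$ that keeps the load at most $1/2$ raises her probability of receiving one of her top $i$ schools by more than $\varepsilon(j+1)+2\delta$.*

The agreement condition cannot simply be dropped. Let $s$ list $(A,B)$, and let her sibling $a$, in another level, list $(B,A)$. Give all four classes $q$ seats. Add to each of $sA$ and $aB$ another $10q$ applicants, who have no siblings and list nothing else.

Consider any soft stable mechanism under STB-F that denies this family with probability $o(1)$ as $q\to\infty$, whatever the family reports. When the family's number exceeds $1/10+o(1)$, a sibling can obtain her first choice only by following the other. So one sibling obtains her first choice with probability at most $0.55+o(1)$. By deleting her second choice she raises this to at least $0.9-o(1)$. The gain does not vanish in large markets, which is at odds with the unrestricted claim of strategy-proofness in the large in Rios et al. (2024).

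## 5. The Mechanism

Assume STB-F and load at most $1/2$. Put $\eta=\varepsilon/4$ and $\beta=1+\eta$. For positive vectors, let $\operatorname{dist}(t,t')=\max_k|\log t_k-\log t'_k|$. We write $|\cdot|$ for length, and an interval $(u,v]$ is empty if $u\ge v$.

### 5.1. Cutoffs without Siblings

Given positive cutoffs $t=(t_k)$, class $k$ is *open* at lottery number $p$ if $p\le t_k$. Define
$$\theta_{s,c}(t)=\max\{t_{sd}:d\succ_s c\},\qquad B_{s,c}(t)=(\theta_{s,c}(t),\,t_{sc}],\qquad D_k(t)=\sum_{sc=k}|B_{s,c}(t)|,$$
where an empty maximum is zero. Thus $B_{s,c}$ is the set of numbers at which $c$ is the best open school for $s$. The map $D$ is homogeneous of degree one.

A vector $t\in(0,1]^m$ *clears* a positive capacity vector $r$ if $D_k(t)\le r_k$ for all $k$, with equality whenever $t_k<1$. The eating algorithm computes such a vector $E(r)$. During the time interval $[0,1]$, each student consumes her best unexhausted class at unit speed. Then $E_k(r)$ is the time at which $k$ is exhausted, or $1$ if it never is.

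**Lemma 1.** *If $t$ clears $r$ and $t'$ clears $r'$, then $\operatorname{dist}(t,t')\le\operatorname{dist}(r,r')$.*

### 5.2. Forecasting Who Follows

Let $s$ have sibling $a$, and let $c$ be joint. Put
$$x_{s,c}=\max\{\theta_{a,c},\,\theta_{s,c},\,t_{sc}\},\qquad y_{s,c}=t_{ac},\qquad I_{s,c}=(\beta x_{s,c},\;y_{s,c}/\beta].$$
For numbers in $(x_{s,c},y_{s,c}]$, school $c$ is the best open school for $a$, while $s$ has no open school as good as $c$. The interval $I_{s,c}$ leaves a safety margin at both ends.

Each sibling may wish to follow the other, so in each pair we fix a *first* and a *second* sibling. For the first, let $J_{s,c}=I_{s,c}$. For the second, let
$$J_{s,c}=I_{s,c}\setminus\bigcup\{B_{s,d}: d\text{ joint},\ d\succ_a c\}.$$
If $c$ is not joint, let $J_{s,c}=\emptyset$.

The sets $J$ of one family are pairwise disjoint. For a fixed student this follows from $I_{s,c}\subseteq B_{a,c}$. If $a$ is first and $p\in I_{a,d}\cap I_{s,c}$, then $d\succ_a c$ and $p\in B_{s,d}$, so $p\notin J_{s,c}$.

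The expected numbers of students who enter and leave class $k$ by following a sibling are
$$F_k(t)=\sum_{sc=k}|J_{s,c}|,\qquad G_k(t)=\sum_{sc=k}\ \sum_{d\succ_s c}|J_{s,d}\cap B_{s,c}|.$$
Put $r(t)=q-F(t)+G(t)$ and $T(t)=E(r(t))$. Since $F_k\le\lambda_k$, we have $r_k\ge q_k/2$.

**Lemma 2.** *For all $t,t'\in(0,1]^m$, $\operatorname{dist}(T(t),T(t'))\le\beta^{-1}\operatorname{dist}(t,t')$.*

### 5.3. The Algorithm

1. **Forecast.** Iterate $T$ from the all-ones vector until reaching $\tau$ with $\operatorname{dist}(\tau,T(\tau))\le\eta^2/(20n)$.
2. **Reserve.** Draw the lottery. Whenever the number of $s$ lies in $J_{s,c}(\tau)$, assign $s$ to $c$ and call her *reserved*. At most $\lambda_k$ students are reserved at class $k$.
3. **Choose.** In lottery order, each other student takes her best listed school that still has a seat.
4. **Check.** Let $Z$ consist of the family–school pairs with a reservation. If each has a provider and the matching is stable with respect to $Z$, output it. Otherwise output serial dictatorship without reservations.

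## 6. Conclusions

For families of size at most two and large classes, a single lottery lets a district honor almost all two-way sibling priorities in polynomial time, up to load 1/2. Unless PPAD is easy, no larger load admits this guarantee, and with school-specific lotteries no positive load does.

The guarantee is asymptotic in class size, and we have not tested the mechanism on data. It may deny a few priorities, and it does not optimize ranks among soft stable matchings. Small classes, larger families, individual lotteries and additional priority groups remain to be studied.

## Appendix A. Appendix to Sections 4.1 and 5: Tractability

### A.1. The Forecast

**Proof of Lemma 1.** Let $\gamma=\exp\operatorname{dist}(r,r')$ and $u=t/\gamma$. Homogeneity gives $D(u)\le r'$. We show $u\le t'$, and the lemma then follows by symmetry.

Otherwise, among the classes with $t'_k<u_k$, choose $k$ with the smallest $t'_k$. Then $t'_k<1$, so $D_k(t')=r'_k>0$. Suppose $sc=k$ and $B_{s,c}(t')$ is nonempty. Every $d\succ_s c$ has $t'_{sd}<t'_k$, so $u_{sd}\le t'_{sd}$ by the choice of $k$. Hence $B_{s,c}(u)$ is strictly longer than $B_{s,c}(t')$. Summing gives $D_k(u)>r'_k$, a contradiction. ∎

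**Proof of Lemma 2.** We first count intervals for an application $(s,c)$. For each joint $d\succ_s c$, the set $J_{s,d}\cap B_{s,c}$ is either empty or the interval $I_{s,d}\cap B_{s,c}$. If $c$ is joint, then $J_{s,c}$ is an interval from which at most one interval is removed for each joint $d$ with $d\succ_a c$ and $c\succ_s d$. The sets $B_{s,d}$ with $d\succ_s c$ miss $I_{s,c}$ and remove nothing.

The application therefore contributes at most $w(s,c)$ intervals to $F_{sc}$ and $G_{sc}$ together. All of them lie in $(0,1/\beta]$, and their endpoints have the form $t_j$, $\beta t_j$ or $t_j/\beta$.

Let $\Delta=\operatorname{dist}(t,t')$, and move from $t$ to $t'$ in unit time, linearly in logarithmic coordinates. The path splits into finitely many pieces on which the order of all possible endpoints is constant. On each piece, the length of a contributing interval $(u,v]$ changes at rate at most
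$$\Delta(u+v)\le\Delta\bigl(2/\beta-(v-u)\bigr).$$
Sum over the at most $\lambda_k\le q_k/2$ intervals of class $k$. This gives
$$|\dot r_k|\le\Delta\,(q_k/\beta-F_k-G_k)\le\frac{\Delta}{\beta}(q_k-F_k)\le\frac{\Delta}{\beta}\,r_k .$$
Since $r$ is continuous, integration gives $\operatorname{dist}(r(t),r(t'))\le\Delta/\beta$. Now apply Lemma 1. ∎

Because $r_k\ge1/2$, the map $T$ takes values in $[1/(2n),1]^m$. It therefore has a unique fixed point, and Step 1 stops after $O(\eta^{-1}\log(n/\eta))$ iterations. An error $e$ per iteration adds at most $2e\beta/\eta$ to $\operatorname{dist}(t,T(t))$, so the iterates may be rounded to $O(\log(n/\eta))$ bits. The mechanism thus runs in polynomial time.

From now on, quantities written without an argument are evaluated at $\tau$. Each $D_k$ is $2n$-Lipschitz in the maximum norm, and $\beta\tau_k<1$ implies $T_k(\tau)<1$. Since $T(\tau)$ clears $r(\tau)$,
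$$D_k+F_k-G_k\le q_k+1\ \text{ for all }k,\qquad D_k+F_k-G_k\ge q_k-1\ \text{ if }\beta\tau_k<1.\tag{1}$$

### A.2. Accuracy of the Forecast

**Lemma 3.** *With probability at least $1-2\delta/3$, Step 3 has the following properties.*

*(a) Every unreserved student $s$ with number $p\le\tau_{sc}/\beta$ obtains $c$ or a school she prefers.*

*(b) Every class $k$ with $\beta\tau_k<1$ is filled by reserved students and students with numbers at most $\beta\tau_k$.*

**Proof.** We may assume $\eta q_k\ge10$ for all $k$, since otherwise the claim is vacuous for large $C$. Let $X_k(t)$ count the students reserved at $k$, together with the unreserved students $s$ with $sc=k$ whose number lies in $B_{s,c}(t)$. The reservations are those made using $\tau$.

Let $t$ be $\tau/\beta$ or $\beta\tau$, with $t_k\le1$. Then $J_{s,d}$ misses $B_{s,c}(t)$ unless $d\succ_s c$, so
$$\mathbb E X_k(t)=F_k+D_k(t)-\sum_{sc=k}\ \sum_{d\succ_s c}|J_{s,d}\cap B_{s,c}(t)|.$$
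Let $g_k$ be the number of terms in the double sum with $d$ joint. By Definition 2, $F_k+g_k\le\lambda_k\le q_k/2$.

Passing from $\tau$ to $\tau/\beta$ removes from $B_{s,c}$ at most the interval $(\tau_k/\beta,\tau_k]$. Homogeneity and (1) give
$$\mathbb E X_k(\tau/\beta)\le\frac{q_k+1}{\beta}+\Bigl(1-\frac1\beta\Bigr)(F_k-G_k+g_k)\le q_k+1-\frac{\eta q_k}{2\beta}\le\Bigl(1-\frac\eta4\Bigr)q_k .$$
Passing from $\tau$ to $\beta\tau$ adds at most $(\tau_k,\beta\tau_k]$. So if $\beta\tau_k<1$,
$$\mathbb E X_k(\beta\tau)\ge\beta(q_k-1)-\eta(F_k-G_k+g_k)\ge q_k-2+\frac{\eta q_k}{2}\ge\Bigl(1+\frac\eta4\Bigr)q_k .$$

Families contribute independently to $X_k$, each at most $2$. By Chernoff's bounds, with probability at least $1-2\delta/3$,
$$X_k(\tau/\beta)<q_k\ \text{ for all }k,\qquad X_k(\beta\tau)\ge q_k\ \text{ if }\beta\tau_k<1.\tag{2}$$
Assume (2).

Suppose (a) first fails for student $s$, at school $c$, and put $k=sc$. Class $k$ is full at her turn. Each unreserved occupant $s'$ has a number at most $\tau_k/\beta$ and satisfies (a), so her number lies in $B_{s',c}(\tau/\beta)$. Hence $X_k(\tau/\beta)\ge q_k$, contradicting (2).

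Suppose (b) fails, and choose a failing class $k$ with the smallest $\tau_k$. Take an unreserved student counted by $X_k(\beta\tau)$, with number $p$. Each class $j$ that she prefers has $\beta\tau_j<p\le\beta\tau_k$, so it satisfies (b) and is full at her turn. Class $k$ has room, so she takes it. By (2), class $k$ fills as (b) requires, a contradiction. ∎

### A.3. Proof of Theorem 1

Part 1 follows from Step 4, since serial dictatorship is stable with respect to $Z=\emptyset$. For the other parts, assume (a) and (b).

*The check succeeds.* Suppose $s$ is reserved at $c$, with number $p$ and sibling $a$. Then $a$ is unreserved and $\beta\theta_{a,c}<p\le\tau_{ac}/\beta$. By (a) and (b), she takes $c$.

Consider a student of the same level who precedes $a$ and demands $c$. If that student is unreserved, she is at $c$ by (a). If she is reserved, she is also at $c$, because a reservation at a worse school requires a number above $\beta\tau_{ac}$. All these students share class $ac$ with $a$, so there are fewer than $q_{ac}$ of them. Thus $a$ is a provider, and $s$ is prioritized.

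Now take any $s$ and $c$ with $c\succ_s\mu(s)$. Every student prioritized at $c$ is assigned there, so $s$ is not prioritized. Class $sc$ is full of reserved students and students who precede $s$. This follows from Step 3 if $s$ is unreserved, and from (b) if she is reserved. All these occupants rank above her, so the matching is stable with respect to $Z$.

*Few students are denied.* Define the *window* of $z$ as $(z/\beta,\beta z]\cap[0,1]$. Its length is at most $1-\beta^{-2}\le2\eta$.

Suppose $s$ is denied at $sc$. Her family is separated, so it has no reservation. Applying (a) and (b) to both siblings gives $p\in(x_{s,c}/\beta,\beta y_{s,c}]$. There are two cases.

- If $p\notin I_{s,c}$, then $p$ lies in the window of $x_{s,c}$ or of $y_{s,c}$.
- If $p\in I_{s,c}\setminus J_{s,c}$, then $a$ is first and $p\in B_{s,d}$ for some joint $d\succ_a c$. Hence $p\in(x_{a,d},y_{a,d}]$. Since $a$ is unreserved, $p$ lies in the window of $x_{a,d}$ or of $y_{a,d}$.

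So $p$ lies in a union of at most $2w(s,c)$ windows, fixed before the draw, of total length at most $\varepsilon w(s,c)$. The expected number of applicants to $k$ whose numbers lie in their windows is at most $\varepsilon q_k/2$. By Chernoff's bound, this count exceeds $\varepsilon q_k$ with probability at most $\exp(-\varepsilon q_k/C)$. A union bound proves part 2.

A family with $j$ joint schools has at most $4j$ windows, of total length at most $2\varepsilon j$. This proves part 3. ∎

## Appendix B. Appendix to Section 4.2: Complexity

We may assume that $\alpha<1$ and that $\alpha$ is rational. Write $z_+=\max\{z,0\}$ and $[z]=\min\{1,z_+\}$. The notation $a=b\pm e$ means $|a-b|\le e$.

### B.1. The Source Problem

An instance of Pure-Circuit has variables in $\{0,1,\bot\}$, each the output of exactly one gate. A solution satisfies every gate as follows.

- NOT negates an input in $\{0,1\}$.
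- NOR outputs $1$ if both inputs are $0$, and outputs $0$ if some input is $1$.
- PURIFY has one input and two outputs. At least one output lies in $\{0,1\}$, and both equal the input if it lies in $\{0,1\}$.

Finding a solution is PPAD-complete, even if each variable is the input of exactly one gate (Deligkas et al. 2022, Corollary 2.3).

We pass to a variant of the threshold games of Papadimitriou and Peng (2021). It has *units* $i$, each with a parameter $b_i\in\{3,6\}$ and a set $\operatorname{In}(i)$ of one or two input units. Each unit is an input of at most two units. We seek $x_i\in[0,1]$ such that
$$x_i=\Bigl[\,b_i+1-10\sum_{i'\in\operatorname{In}(i)}x_{i'}\Bigr]\pm\frac1{10}.\tag{3}$$

Read values at most $0.1$ as $0$, values at least $0.9$ as $1$, and all others as $\bot$. A unit with $b=3$ implements NOT or NOR. For PURIFY, feed the input $x$ to one unit with $b=3$ and one with $b=6$, and negate both. Inputs read as $0$ or $1$ are then copied. Moreover, the first output is $1$ if $x\ge0.4$, and the second is $0$ if $x\le0.6$. It therefore suffices to solve (3).

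### B.2. Building Blocks

We measure numbers of students and seats in multiples of a large integer $M$.

A *node* $v$ is a school with a *main class* of capacity $Q_v$, in level 1 or 2, together with $N_v\ge1$ *residents* of that level who rank it first. Some nodes are *hubs*. A hub has $N_v>Q_v$ and also offers the other level in a *lobby*. The lobby is large enough to admit all its applicants and to have load at most $\alpha$. Every node that is not a hub is the *successor* $u^+$ of exactly one node $u$, and no hub is a successor.

Nodes, including hubs, come in two kinds.

- At a *single node* $u$, residents have no siblings and list $(u,u^+)$.
- At a *family node* $u$, each resident has a sibling in the other level, called a *follower*. The node is *attached* to a hub $h(u)$ whose main class is in the followers' level. Residents list $(u,h(u))$ and followers list $(h(u),u^+)$.

If $u$ has no successor, $u^+$ is omitted from the lists.

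The only joint school of a family at $u$ is $h(u)$. Hence the load is at most $\alpha$ provided that
$$\sum_{u:h(u)=h}N_u\le\alpha Q_h\ \text{ for each hub }h,\qquad N_u\le\alpha Q_{u^+}\ \text{ for each family node }u\text{ with a successor}.\tag{4}$$
The *leak* of a hub is $\rho_h=(Q_h/N_h)\sum_{u:h(u)=h}N_u$. It can be made arbitrarily small by increasing $N_h$.

All sizes will be rationals from a finite set that depends only on $\alpha$. We take $M$ to be a multiple of their denominators, at least $m^2$ and polynomially bounded. Then $n=O(mM)$, and for large enough $M$ every class has at least $\sqrt n$ seats.

A set $P$ of students is *regular* at a school if, for every $t\in[0,1]$, the number of its members with lottery number at most $t$ there is within $\xi M$ of $t|P|$. We assume that the residents and the followers of each node are regular at each school they list. For constant $\xi>0$, the Dvoretzky–Kiefer–Wolfowitz inequality shows that this fails with probability at most $O(m)e^{-\Omega(M)}$. Below, $o(1)$ denotes a quantity that tends to zero with $\varepsilon$ and $\xi$ when the sizes are fixed.

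Fix an $\varepsilon$-stable matching. Let $A_v$ be the amount of residents admitted at $v$, and put $R_v=N_v-A_v$.

**Lemma 4.**

*(i) At a hub $h$, $A_h=Q_h-\sum_{u:h(u)=h}R_u\pm(\rho_h+o(1))$.*

*(ii) At a family node $u$, the amount of followers who demand $u^+$ is $A_u\pm(\rho_{h(u)}+o(1))$.*

*(iii) Under STB-F, for a family node $u$ with successor $v$,*
$$A_v=\min\Bigl\{N_v,\ \max\Bigl\{Q_v-A_u,\ \frac{N_vQ_v}{N_u+N_v}\Bigr\}\Bigr\}\pm(\rho_{h(u)}+o(1)).$$

*(iv) Suppose an amount $Y$ of non-residents demands a successor $v$, and all of them belong to a set of size $P$ that is regular at $v$. Then $0\le(N_v+Y-Q_v)_+-R_v\le PR_v/N_v+o(1)$.*

**Proof.** By soft stability, each main class has a cutoff $t_v\in[0,1]$ such that an unprioritized student who demands it is admitted exactly when her number is at most $t_v$. We may take $t_v=1$ unless the class is full. Residents are never prioritized at their own node, and nobody is prioritized at a successor. Thus $A_v=N_vt_v\pm\xi$.

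Call a follower of $u$ *typical* if she is at $h=h(u)$ exactly when her sibling is not at $u$. There are two ways to be atypical. If the sibling is not at $u$, she is in the lobby, so the follower is denied. This applies to an amount at most $\varepsilon Q_h$. If the sibling is at $u$, the follower is admitted to $h$ without priority, so her number is at most $t_h\le Q_h/N_h+o(1)$.

The atypical followers attached to $h$ therefore amount to at most $\rho_h+o(1)$. The main class of $h$ is full, which gives (i). A follower demands $u^+$ exactly when she is not at $h$, which gives (ii).

Under STB-F, a typical follower demands $v$ exactly when her number is at most $t_u$. Hence the occupancy of $v$ is $\varphi(t_v)\pm(\rho_h+o(1))$, where
$$\varphi(t)=N_vt+\min\{A_u,N_ut\}.$$
The occupancy is at most $Q_v$, with equality if $t_v<1$. The function $\varphi$ has slope at least $N_v$, and it equals $Q_v$ at $t=\max\{(Q_v-A_u)/N_v,\ Q_v/(N_u+N_v)\}$. This gives (iii).

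In (iv), the total amount rejected is $(N_v+Y-Q_v)_+$. The rejected non-residents amount to at most $P(1-t_v)+\xi$, and $1-t_v=R_v/N_v\pm o(1)$. ∎

**Wiring.** Each unit is a chain of nodes $0,1,\dots,L$ with $j^+=j+1$, where node $0$ is a hub in level 2. Twenty of its family nodes, all in level 1, are called *taps*. For each $i'\in\operatorname{In}(i)$, we attach ten taps of $i'$ to node $0$ of unit $i$, using each tap at most once. Every other family node $u$ is attached to its own *idle* hub. This is a single node with no successor and capacity $N_u/\alpha$.

Each tap $u$ will carry a signal $\sigma_u$ that can be read from the matching. Let $S_i$ be the sum of the signals of the taps attached to unit $i$. We will show that every tap $u$ of unit $i$ satisfies
$$\sigma_u=[\,b_i+1-S_i\,]\pm\frac1{200}.\tag{5}$$
At most twenty taps are attached to a unit, so $x_i=[\,b_i+1-S_i\,]$ then solves (3). This proves part 2 of Theorem 2. We drop the index $i$ below.

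### B.3. Single Tie-Breaking with $\alpha>1/2$

Choose rationals $g>1$ and $\omega\in(0,1/2)$ with
$$\alpha(1-\omega)(1+1/g)\ge1.\tag{6}$$
This is possible because $\alpha>1/2$, and it lets the nodes shrink along the chain. Let $\gamma=10^{-4}$, and choose an integer $N\ge(g/(g-1)+40)/\omega$. Put
$$Q_0=40N,\qquad N_0=20NQ_0/\gamma,\qquad N_j=Ng^{(L-40-j)_+}\quad(1\le j\le L),$$
where $L\ge43$ is large enough that $N_1\ge4N_0/\omega$.

All nodes of the chain are family nodes. Even nodes are in level 2 and odd nodes are in level 1. The taps are the odd nodes among the last forty, and each has size $N$. Node $0$ thus has leak at most $\gamma$. We give idle hubs leak at most $\gamma/L$.

For $2\le j\le L$, define
$$\pi_2=1-\omega,\qquad\pi_{j+1}=\pi_j+1/N_j,\qquad Q_j=\pi_j(N_{j-1}+N_j),\qquad\sigma_j=A_j-N_j\pi_j .$$
The choice of $N$ gives $\sum_{j=2}^L1/N_j\le\omega$. Hence $K_j:=N_j(1-\pi_j)\ge1$ for $2\le j\le L$.

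Finally, let $H=Q_0-\sum_uN(1-\pi_u)\in[0,Q_0]$, summing over the taps attached to this unit, and set
$$Q_1=(1-\omega)N_1+H+b .$$
Then $N_1/2\le Q_1\le N_1$. Condition (4) holds at node $0$ because $20N\le\alpha Q_0$, at node $1$ because $N_0\le N_1/4$, and at later nodes by (6).

We now apply Lemma 4 along the chain, writing $\approx$ for equality up to its error terms. A tap has $R_u=N(1-\pi_u)-\sigma_u$, so part (i) gives $A_0\approx H+S$. Next,
$$Q_1-\frac{N_1Q_1}{N_0+N_1}=\frac{N_0Q_1}{N_0+N_1}\ge\frac{N_0}4\ge Q_0\ge A_0 .$$
Part (iii) therefore gives
$$A_1\approx Q_1-A_0\approx N_1\pi_2+b-S .$$
At the later nodes, part (iii) reads
$$\sigma_2\approx\min\{K_2,(S-b)_+\},\qquad\sigma_{j+1}\approx\min\{K_{j+1},(1-\sigma_j)_+\}\quad(j\ge2).$$

Without errors, this recursion yields $\sigma_j=[\,b+1-S\,]$ for every odd $j\ge3$. Each step is $1$-Lipschitz, so the errors add. Node $0$ contributes at most $\gamma$, the hubs to which its taps are attached at most $20\gamma$, and the other idle hubs at most $\gamma$. The total is at most $22\gamma+o(1)$, which proves (5) for small $\varepsilon$ and $\xi$.

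### B.4. Multiple Tie-Breaking with $\alpha>0$

Take $L=41$ and an integer $\Lambda\ge\max\{1/\alpha,10^6\}$. Nodes $0$ and $1$ are single nodes in level 2. Nodes $2,\dots,41$ are family nodes, in level 2 if even and level 1 if odd. The taps are $3,5,\dots,41$, and their signals are $\sigma_j=R_j$. Put
$$Q_0=20\Lambda^{41},\qquad N_0=Q_0^2,\qquad N_1=\Lambda N_0,\qquad Q_1=N_1+N_0-Q_0+b,$$
$$N_j=\Lambda^{j-1}\ \ (j\ge2),\qquad Q_2=N_2,\qquad Q_j=N_{j-1}+N_j-1\ \ (j\ge3).$$
Condition (4) holds, and node $0$ has leak at most $1/\Lambda$. We give idle hubs leak at most $1/\Lambda$ as well.

Parts (ii) and (iv) of Lemma 4 give, for $j\ge2$, that $R_{j+1}\le2$ and
$$R_{j+1}=(1-R_j)_+\pm(3/\Lambda+o(1)).$$
This holds in every unit, so $S\le40$. Part (i) gives $R_0=N_0-Q_0+S\pm(1/\Lambda+o(1))$. Part (iv), with $Y=R_0$ and $P=N_0$, then gives $R_1\le40$ and
$$R_1=(S-b)_+\pm(41/\Lambda+o(1)).$$

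The residents rejected at node $1$ are among the $40M$ residents with the worst numbers there. Under MTB-F, that set is independent of the lottery at node $2$. It is therefore regular at node $2$, except with probability $e^{-\Omega(M)}$. Part (iv), with $Y=R_1$ and $P=40$, gives
$$R_2=R_1\pm(1600/\Lambda+o(1)).$$

Without errors, $R_j=[\,b+1-S\,]$ for every odd $j\ge3$. The errors again add, to at most $2000/\Lambda+o(1)$. This proves (5).

### B.5. Existence in the Constructed Markets

It remains to prove part 1 of Theorem 2. Fix $\varepsilon$ as above, for either construction.

Choose a number $z_u\in[0,1]$ for each family node $u$. Seat at $h(u)$, in advance, each follower whose family's number at school $u$ exceeds $z_u$. These students fit by (4). Run deferred acceptance on the other students and seats, using the lottery alone, and let $t_v$ be the resulting cutoffs.

The occupancy of a main class $v$ is a count of students whose lottery numbers lie in certain boxes of dimension at most three. The boxes are determined by $z$, by $t_v$ and, if $v$ is a successor, by the cutoff at the first choice of its non-resident applicants. That first choice is a hub, except at node $2$ under MTB-F, where it is node $1$. The dependence among cutoffs is therefore acyclic, with chains of at most three nodes.

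Replace each count by its expectation. The expected occupancy is Lipschitz in all its arguments, is at most $Q_v$ at $t_v=0$, and has slope at least $N_v\ge1$ in $t_v$. Solving successively for the cutoffs that fill the classes, capped at $1$, defines continuous functions $\Phi_v(z)$.

Let $\nu>0$ be a small constant. By Brouwer's theorem, there is a vector $z$ with
$$z_u=\min\{1,\Phi_u(z)+\nu\}\quad\text{for every family node }u.$$
Apply Hoeffding's inequality to the boxes of a fine fixed grid, and approximate other boxes from inside and outside. Except with probability $O(m)e^{-\Omega(M)}$, all box counts are then within an arbitrarily small constant multiple of $M$ of their expectations. The slope and Lipschitz bounds give $|t_v-\Phi_v(z)|\le\nu$ for all $v$. Consequently,
$$t_u\le z_u\le t_u+2\nu .$$

By the first inequality, each follower seated in advance has her sibling in the lobby, where the sibling is a provider. Let $Z$ consist of these family–hub pairs. The followers seated in advance are prioritized and have their first choice, and every prioritized student is at the school where she is prioritized. The matching is thus stable with respect to $Z$.

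Residents are never denied. A denied follower of $u$ has a family number in $(t_u,z_u]$ at school $u$. By the second inequality, the amount denied at hub $h$ is at most $\sum_{u:h(u)=h}(2\nu N_u+2\xi)$. This is at most $\varepsilon Q_h$ for small $\nu$ and $\xi$.

All failure probabilities sum to $O(m)e^{-\Omega(M)}=e^{-\Omega(\sqrt n)}$, which completes the proof of Theorem 2. ∎

## Appendix C. Appendix to Section 4.3: Incentives

**Proof of Proposition 1.** We may assume $\delta<1$. For large $C$ this implies $q_{\min}:=\min_kq_k\ge40/\eta^2$. Let $\tau,\tau'$ be the forecasts under the true report and the misreport, and let $u,u'$ be the corresponding exact fixed points. By Lemma 2 and the stopping rule, each forecast is within distance $\eta/16$ of its fixed point.

A family contributes between $0$ and $2$ to $D_k+F_k-G_k$, and the two markets differ in one family. Hence, in the true market, $u'$ clears a capacity vector within $2$ of $r(u')$ in each coordinate. Lemma 1 gives $\operatorname{dist}(u',T(u'))\le8/q_{\min}$. Lemma 2 then gives $\operatorname{dist}(u,u')\le10/(\eta q_{\min})\le\eta/4$. Therefore
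$$\operatorname{dist}(\tau,\tau')\le3\eta/8\le\log\beta .$$

Use the same lottery in both markets, and assume that the conclusions of Lemma 3 hold in both. This fails with probability at most $2\delta$. Let $U$ be the set of the top $i$ schools on the true list of $s$, let $z=\max_{c\in U}\tau_{sc}$, and let $p$ be her number.

If $p\le z/\beta$, the true report gives her a school in $U$. This follows from Lemma 3(a) if she is unreserved. If she is reserved, her school is better than every school open to her at $p$.

Suppose $p>\beta^2z$ and the misreport gives her some $c\in U$. Then $p>\beta\tau'_{sc}$, so by Lemma 3(b) she is reserved at $c$. Writing $a$ for her sibling, we have
$$p\in(\beta\theta_{a,c}(\tau'),\ \tau'_{ac}/\beta]\subseteq B_{a,c}(\tau).$$
Unless $p$ lies in the window of $\theta_{a,c}(\tau)$ or of $\tau_{ac}$, it follows that $p\in I_{s,c}(\tau)$ in the true market. The siblings order their joint schools alike, so $I_{s,c}=J_{s,c}$. The true report then also gives her $c$.

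She can therefore gain only if $p\in(z/\beta,\beta^2z]$ or $p$ lies in one of $2j$ windows. These events have total probability at most $3\eta+4\eta j\le\varepsilon(j+1)$. ∎
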